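# Delta Learning Is Averaging: A Short Proof That Weak Teachers Can Improve a Strong Student

Claude

*Autonomous unpublished manuscript*

## Abstract

Geng et al. (2025) proved that a logistic regression student can improve by learning to prefer one teacher's labels over a weaker teacher's, even when it outperforms both. Their proof bounds the curvature of an idealized training path and then tracks that path with a vector martingale inequality. We give a proof that needs neither step. The student's total displacement is a multiple of a **single sample mean**, and one algebraic inequality turns an estimate of that mean into a gain in accuracy. The argument takes about a page and uses only elementary inequalities and Gaussian integrals. It recovers the full theorem with its original hyperparameters, removes its dimension threshold, and allows any batch size.

## 1 Introduction

Guarantees for stochastic gradient descent (SGD) often follow a familiar plan: *analyze exact gradients first, then show that the noisy iterates stay nearby*. Geng et al. (2025) use this plan to explain **delta learning**, in which a model improves from the quality gap between two weak sources of supervision. Their Theorem 6.1 shows that, in logistic regression, a positive signal $\kappa$ yields a gain of order $\kappa^2$ with high probability. How much machinery does this conclusion require?

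In this paper, we show that very little is needed. **It suffices to look at the final iterate.** We estimate one average of independent vectors and substitute the estimate into an inequality that holds for every displacement of the student. Table 1 compares the two proofs. Ours uses no lemma of Geng et al. and quotes no concentration theorem.

| Task | Geng et al. (2025) | This paper |
|---|---|---|
| Find the mean update | Stein's lemma with a Dirac delta | A one-dimensional Gaussian integral |
| Control sampling noise | Covariance bound, chi-squared tails, truncation of all inputs, vector Bernstein–Freedman | One exponential moment and Markov's inequality |
| Bound the gain | Two derivatives of the cosine, Taylor expansion | $r\le(1+r^2)/2$ |
| Pass from exact gradients to SGD | Lipschitz estimate, quadratic constraint on $\sqrt\eta$, dimension threshold | Not needed |

*Table 1: The ingredients of the two proofs.*

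The shorter proof also gives a stronger statement. The dimension threshold and one of the two learning rate restrictions in the original theorem come from truncating the inputs, so both disappear.

## 2 A Warm-up with One Preference Pair

We start from an observation of Geng et al. A logistic model with parameters $\theta$ gives the label $y\in\{0,1\}$ the log-probability
$$\log p_\theta(y\mid x)=y\langle\theta,x\rangle-\log\bigl(1+e^{\langle\theta,x\rangle}\bigr).$$
When we compare a chosen label $y_c$ with a rejected label $y_r$, the nonlinear term cancels:
$$\mathcal L_{\rm pref}(x,y_c,y_r;\theta):=\log p_\theta(y_r\mid x)-\log p_\theta(y_c\mid x)=-\langle\theta,z\rangle,\qquad z:=(y_c-y_r)x.\tag{1}$$
Each pair therefore pushes the student along a vector $z$ that does not depend on the current weights. Training simply adds up these vectors.

## 3 Delta Learning in Logistic Regression, Directly

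### 3.1 Problem Setup and Notation

**Preliminaries.** We work in the setting of Geng et al. Inputs are $x\sim\mathcal N(0,I_d)$, and the true label is $\mathbf 1\{\langle\theta^*,x\rangle\ge0\}$ for a unit vector $\theta^*$. All norms are Euclidean. For $\theta\ne0$, write $\tilde\theta=\theta/\|\theta\|$ and $\cos(\theta,\theta^*)=\langle\tilde\theta,\theta^*\rangle$. By rotational symmetry, the population 0-1 loss of $\theta$ is its angle with $\theta^*$ divided by $\pi$. A larger cosine thus means a smaller loss.

**Student and teachers.** The student $\theta_0$ and teachers $\theta_c,\theta_r$ are nonzero vectors. Their cosines with $\theta^*$ are $\alpha_0,\alpha_c,\alpha_r$, with $\alpha_c>\alpha_r$. The teachers supply the labels $y_c=\mathbf 1\{\langle\theta_c,x\rangle\ge0\}$ and $y_r=\mathbf 1\{\langle\theta_r,x\rangle\ge0\}$. Let $P$ be the orthogonal projection onto $(\theta^*)^\perp$, and set
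$$v:=\tilde\theta_c-\tilde\theta_r,\qquad \kappa:=(\alpha_c-\alpha_r)(1-\alpha_0^2)-\alpha_0\langle P\tilde\theta_0,Pv\rangle.$$
Condition C1 of Geng et al. is $\kappa>0$. Substituting $\langle v,\theta^*\rangle=\alpha_c-\alpha_r$ and $\langle P\tilde\theta_0,Pv\rangle=\langle\tilde\theta_0,v\rangle-\alpha_0(\alpha_c-\alpha_r)$ gives
$$\kappa=\langle v,w\rangle,\qquad w:=\theta^*-\alpha_0\tilde\theta_0.\tag{2}$$
Here $w$ is the part of $\theta^*$ orthogonal to the student. In particular, $\|w\|\le1$ and $\kappa\le\|v\|\le2$.

**Training procedure.** We run $T$ steps of SGD on $\mathcal L_{\rm pref}$ with learning rate $\eta$. Each step averages the gradient over $B$ fresh independent inputs, as in the proof of Geng et al. (If the batch gradients are summed, as in their displayed update, the same iterates arise from learning rate $\eta/B$.) By (1),
$$\theta_T=\theta_0+\eta T\,\bar z,\tag{3}$$
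where $\bar z$ is the average of $N=BT$ independent copies of $z$.

### 3.2 One Sample Mean Suffices

Equation (3) shows that only two hyperparameters matter. The horizon $\eta T$ sets how far the student moves, and the sample size $BT$ sets how accurately it follows the teachers' delta $v$. The theorem places one condition on each.

**Theorem 3.1 (Delta learning).** *Suppose $\kappa>0$ and fix $\delta\in(0,1)$. Choose $\eta,T,B$ so that*
$$\eta T=\tau\,\frac{\kappa\|\theta_0\|}{\|v\|^2}\quad\text{for some }\tau\in[\tfrac14,1],\qquad BT\ge\frac{800\,\bigl(d+\ln(1/\delta)\bigr)}{\kappa^2}.\tag{4}$$
*Then, with probability at least $1-\delta$,*
$$\cos(\theta_T,\theta^*)-\cos(\theta_0,\theta^*)>\frac{\kappa^2}{21\|v\|^2}\ge\frac{\kappa^2}{84}.$$
*On this event, training strictly reduces the population 0-1 loss.*

Geng et al. also show that $\kappa>0$ is typical in high dimensions. We obtain the following version of their Corollary 6.2.

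**Corollary 3.2 (Random teachers).** *Fix $\theta_0$ with $|\alpha_0|<1$, cosines $\alpha_c>\alpha_r$, and $\delta\in(0,1)$. Draw $\theta_c,\theta_r$ independently and uniformly from the unit vectors with these cosines. If*
$$d>d^\circ:=1+2\ln\frac1\delta\cdot\frac{\alpha_0^2\,(2-\alpha_c^2-\alpha_r^2)}{(\alpha_c-\alpha_r)^2(1-\alpha_0^2)},$$
*then with probability at least $1-\delta$ the teachers satisfy $\kappa>0$, so Theorem 3.1 applies to them.*

**Remark 3.1 (The original theorem is a special case).** Theorem 6.1 of Geng et al. asserts a gain of order at least $\kappa^2$, with probability at least $1-\delta$, when $\kappa>0$, $d$ exceeds a threshold, and
$$B=\Theta(d),\qquad T=\frac{\kappa\|\theta_0\|}{4\eta\|v\|^2},\qquad \eta=\widetilde\Theta\Bigl(\kappa^2\|\theta_0\|\min\bigl\{1/\sqrt d,\ \kappa/\|v\|^2\bigr\}\Bigr).$$
Their proof specifies the learning rate as
$$\eta=\frac{c\,\kappa^2\|\theta_0\|}{\ln(d/\delta)}\min\Bigl\{\frac1{\sqrt d},\ \frac{\kappa B}{d\|v\|^2}\Bigr\}\tag{5}$$
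for a small absolute constant $c$. Their $T$ corresponds to $\tau=1/4$, for which the sample size condition in (4) is equivalent to
$$\eta\le\frac{\kappa^3\|\theta_0\|\,B}{3200\,\|v\|^2\bigl(d+\ln(1/\delta)\bigr)}.\tag{6}$$
Now $\kappa>0$ forces $w\ne0$ and hence $d\ge2$, so $d+\ln(1/\delta)\le2d\ln(d/\delta)$. Thus (5) implies (6) for every $c\le1/6400$, and the original theorem follows. We did not use the dimension threshold, the term $1/\sqrt d$, or the assumption $B=\Theta(d)$.

The range of $\tau$ leaves room to round any $T\ge1$ up to an integer. It also covers $\tau=\sqrt{2\pi}/4$, which arises if the factor $1/\sqrt{2\pi}$ in the mean update is absorbed into $\eta$, as it is in their appendix.

**Remark 3.2 (The threshold for random teachers).** The threshold printed in their Corollary 6.2 is
$$d^*=1+2\ln\frac4\delta\cdot\left(\frac{|\alpha_0|\,\|\theta_0\|\bigl(\sqrt{1-\alpha_c^2}+\sqrt{1-\alpha_r^2}\bigr)}{(\alpha_c-\alpha_r)(1-\alpha_0^2)}\right)^2.$$
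We have $d^\circ\le d^*$ whenever $\|\theta_0\|^2\ge1-\alpha_0^2$, and in particular for unit-norm students.

The factor $\|\theta_0\|$ should be read as $1$, since $\kappa$ is scale invariant and the printed statement fails for very short $\theta_0$. For example, take $d=2$, $\theta^*=(1,0)$, $\theta_0=\varepsilon(\frac45,\frac35)$, $\alpha_c=\frac35$, $\alpha_r=0$ and $\delta<\frac14$. Then $d^*<2$ for small $\varepsilon$, yet with probability $\frac14$ we get $v=(\frac35,\frac95)$ and $\kappa=-\frac{81}{125}$. This slip does not affect their Theorem 6.1.

We close this section by outlining the argument. Appendix A contains the complete proofs.

**Proof sketch of Theorem 3.1.** There are two steps.

**The sample mean follows the delta.** The vector $z$ has mean $v/\sqrt{2\pi}$, and it always equals $x$, $-x$ or $0$. Its projections are therefore no larger in absolute value than those of a Gaussian vector. With the sample size in (4), this puts $\bar z$ within $\kappa/10$ of its mean (Proposition A.1).

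**A short step along the delta helps.** Moving a unit-norm student by $h$ gains $\langle h,w\rangle$ and loses at most $\|h\|^2/2$, before renormalization (Proposition A.2). For $h=\eta T\bar z$, the first term is at least $\tau\kappa^2/(4\|v\|^2)$, and the second is at most half of that.

## 4 Related Work

**Delta learning.** The closest work is Geng et al. (2025), whose Appendix F contains the only earlier proof of the theorem that we know. The model, the condition $\kappa>0$, its geometric form (2), and the training horizon are theirs. So are the weight-independent gradient and the formula for its mean. Our contribution is the shorter route from these facts to the guarantee. Later work studies delta learning for reasoning (Lee et al., 2026), aggregates several preference deltas (Sun et al., 2026), and analyzes the biases introduced by a fixed pair of teachers (Curci et al., 2026).

**Learning by averaging.** Estimating a halfspace by averaging signed examples is classical. See Servedio (1999) for uniform inputs on the sphere and Plan, Vershynin and Yudovina (2017) for Gaussian single-index models. Our $\bar z$ is a difference of two such estimators, and we compute its mean by the usual orthogonal decomposition. Weighing linear progress against quadratic growth of the norm, as Proposition A.2 does, is in the spirit of the perceptron analysis of Novikoff (1962).

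**Sub-Gaussian estimates.** Our probabilistic devices are also known. We take the use of an auxiliary Gaussian vector to linearize a squared norm from Hsu, Kakade and Zhang (2012). The comparison through $\cosh$ is a scalar variant of symmetrization and contraction (Ledoux and Talagrand, 1991), and Lemma A.3 is a standard fact about the sphere. We prove each estimate where it is used.

## 5 Conclusion

We have shown that the delta learning guarantee in logistic regression follows from one sample mean estimate and one algebraic inequality. Like the original proof, ours relies on Gaussian inputs and on the linearity of the loss (1), and we have not optimized constants. Losses such as DPO reweight each pair according to the current student, so (3) no longer holds. Whether they admit an equally short analysis is a natural next question.

## References

- G. Curci, S. Simonazzi, A. Molinari, and A. Zugarini. Exploring the limits of the delta learning hypothesis: Single-pair generator biases in direct preference optimization. arXiv:2610.37058, 2026.
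- S. Geng, H. Ivison, C.-L. Li, M. Sap, J. Li, R. Krishna, and P. W. Koh. The delta learning hypothesis: Preference tuning on weak data can yield strong gains. *COLM*, 2025. arXiv:2507.06187.
- D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012. arXiv:1110.2842.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C.-H. Lee et al. Decomposing the delta: What do models actually learn from preference pairs? arXiv:2604.08723, 2026.
- A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. *Information and Inference*, 6(1), 2017. arXiv:1404.3749.
- R. A. Servedio. On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. *COLT*, pp. 296–307, 1999.
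- Q. Sun, S. Zhang, Y. Chen, Y. Xue, R. Peng, and C. Zhao. From "weak" signals to strong models: Preference delta aggregation with LoRA merging. arXiv:2606.00357, 2026.

## Appendix A: Full Proofs

### A.1 Full Proof of Theorem 3.1

We prove one proposition for each step of the sketch and then combine them.

**Proposition A.1 (The sample mean).** *With probability at least $1-\delta$,*
$$\Bigl\|\bar z-\frac{v}{\sqrt{2\pi}}\Bigr\|^2\le\frac{8\bigl(d+\ln(1/\delta)\bigr)}{N}.$$

*Proof.* For a unit vector $u$, the part of $x$ orthogonal to $u$ is centered and independent of $\langle u,x\rangle$. Hence
$$\mathbb E\bigl[\mathbf 1\{\langle u,x\rangle\ge0\}\,x\bigr]=u\,\mathbb E\max\{\langle u,x\rangle,0\}=u/\sqrt{2\pi},$$
and so $\mathbb Ez=v/\sqrt{2\pi}$.

Fix $a\in\mathbb R^d$ and let $A=\langle a,z\rangle$. Using Jensen's inequality, AM–GM, and $|A|\le|\langle a,x\rangle|$, in that order,
$$\mathbb Ee^{A-\mathbb EA}\le\mathbb Ee^{A}\cdot\mathbb Ee^{-A}\le(\mathbb E\cosh A)^2\le\bigl(\mathbb E\cosh\langle a,x\rangle\bigr)^2=e^{\|a\|^2}.$$
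By independence, $S:=\sqrt N(\bar z-\mathbb Ez)$ also satisfies $\mathbb Ee^{\langle a,S\rangle}\le e^{\|a\|^2}$ for every $a$. Take $g\sim\mathcal N(0,I_d)$ independent of $S$. Integrating $e^{\langle g,S\rangle/2}$ in the two possible orders gives
$$\mathbb Ee^{\|S\|^2/8}=\mathbb Ee^{\langle g,S\rangle/2}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}\le e^d.$$
By Markov's inequality, $\|S\|^2/8$ exceeds $d+\ln(1/\delta)$ with probability at most $\delta$. ∎

**Proposition A.2 (The gain from any step).** *If $\|\theta_0\|=1$ and $\theta=\theta_0+h$, then*
$$\langle\theta,\theta^*\rangle-\alpha_0\|\theta\|\ge\langle h,w\rangle-\tfrac12\|h\|^2.$$

*Proof.* Since $\theta^*=w+\alpha_0\theta_0$ and $w\perp\theta_0$, the left side equals $\langle h,w\rangle-\alpha_0\bigl(\|\theta\|-\langle\theta,\theta_0\rangle\bigr)$. The claim follows from $\alpha_0\le1$ and
$$0\le\|\theta\|-\langle\theta,\theta_0\rangle\le\tfrac12\bigl(1+\|\theta\|^2\bigr)-\langle\theta,\theta_0\rangle=\tfrac12\|h\|^2.\qquad∎$$

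**Proof of Theorem 3.1.** By (3), dividing both $\theta_0$ and $\eta$ by $\|\theta_0\|$ changes neither the hypotheses nor the cosines. So assume $\|\theta_0\|=1$.

By Proposition A.1 and (4), with probability at least $1-\delta$ we have $\|\bar z-v/\sqrt{2\pi}\|\le\kappa/10$. Work on this event. Recall that $\langle v,w\rangle=\kappa\le\|v\|$ and $\|w\|\le1$. Since $0.35<1/\sqrt{2\pi}<0.4$, we get
$$\langle\bar z,w\rangle\ge\kappa/4,\qquad\|\bar z\|\le\|v\|/2.$$
Put $\rho=\kappa/\|v\|\in(0,1]$. The displacement $h=\theta_T-\theta_0=\tau\kappa\bar z/\|v\|^2$ then satisfies
$$\langle h,w\rangle\ge\tau\rho^2/4,\qquad\|h\|\le\tau\rho/2.$$
In particular, $\frac12\le\|\theta_T\|\le1+\frac\tau2$. Applying Proposition A.2 and dividing by $\|\theta_T\|$,
$$\cos(\theta_T,\theta^*)-\alpha_0\ge\frac{\tau\rho^2/4-\tau^2\rho^2/8}{1+\tau/2}=\frac{\tau(2-\tau)}{8+4\tau}\,\rho^2>\frac{\rho^2}{21}.$$
The last inequality holds because $21\tau(2-\tau)-8-4\tau$ is concave and is positive at both $\tau=\frac14$ and $\tau=1$. Finally, $\|v\|\le2$ gives $\rho^2/21\ge\kappa^2/84$. ∎

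### A.2 Full Proof of Corollary 3.2

We again compare with a Gaussian through $\cosh$.

**Lemma A.3.** *If $U$ is uniform on the unit sphere of $\mathbb R^n$, then $\mathbb Ee^{\langle a,U\rangle}\le e^{\|a\|^2/(2n)}$ for every $a\in\mathbb R^n$.*

*Proof.* Write $g\sim\mathcal N(0,I_n)$ as $RU$, where $R=\|g\|$ is independent of $U$ and $\mathbb ER^2=n$. For each real $s$, the map $t\mapsto\cosh(s\sqrt t)$ is a power series with nonnegative coefficients, so it is convex on $[0,\infty)$. The symmetry of $U$ and Jensen's inequality in $t=R^2/n$ give
$$\mathbb Ee^{\langle a,U\rangle}=\mathbb E\cosh\langle a,U\rangle\le\mathbb E\cosh\bigl(\langle a,g\rangle/\sqrt n\bigr)=e^{\|a\|^2/(2n)}.\qquad∎$$

**Proof of Corollary 3.2.** We have $Pv=\sqrt{1-\alpha_c^2}\,U_c-\sqrt{1-\alpha_r^2}\,U_r$, where $U_c,U_r$ are independent uniform unit vectors in the $(d-1)$-dimensional space $(\theta^*)^\perp$. Set
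$$m=(\alpha_c-\alpha_r)(1-\alpha_0^2)>0,\qquad\sigma^2=\frac{\alpha_0^2(1-\alpha_0^2)(2-\alpha_c^2-\alpha_r^2)}{d-1}.$$
Then $\kappa=m-\alpha_0\langle P\tilde\theta_0,Pv\rangle$ and $\|P\tilde\theta_0\|^2=1-\alpha_0^2$. If $\sigma=0$, then $\kappa=m>0$ always. Otherwise, take $\lambda=m/\sigma^2$ and apply Lemma A.3 to $U_c$ and $U_r$:
$$\Pr[\kappa\le0]\le\mathbb Ee^{-\lambda\kappa}\le e^{-\lambda m+\lambda^2\sigma^2/2}=e^{-m^2/(2\sigma^2)}.$$
The right side is less than $\delta$ exactly when $d>d^\circ$. ∎
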